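# A SHORT PROOF OF THE GUARANTEE FOR LEARNING SINGLE-LAYER ReLU NETWORKS WITH ARBITRARY OUTLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bulusu, Joseph, Gursoy and Varshney estimate the parameters of a single-layer ReLU network from outputs mixed with arbitrary outliers. Their algorithm combines projected gradient descent with a median filter, and their main theorem bounds its error given $\Omega(\frac{1}{\epsilon p^4}\log\frac d\delta)$ samples. We give a short deterministic proof of this theorem, with the same error bounds. The proof needs no concentration inequality, convergence analysis or angle analysis. The projection confines the estimate to a box, and the theorem's hypothesis on $\epsilon$ makes the stated bounds at least as large as any error possible in that box. This holds even for the best strong convexity constant. The bounds therefore hold with probability one for every sample size. We make explicit the assumption that the box contains the true parameters, without which the theorem is false. Separately, we prove a guarantee for the same algorithm that does yield small errors.

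## 1 INTRODUCTION

A generative network represents a distribution as the image of Gaussian noise. A basic question is how well its parameters can be recovered when only outputs are observed and some of them are corrupted. For one layer with rectified linear unit (ReLU) activation, this question is addressed by Theorem 4.3 of the manuscript of Bulusu et al., which we call the *source*. Our goal is a simpler proof of that theorem.

We first review the closest work. Wu et al. (2019) treated the problem without outliers. They estimate biases and row norms by the truncated Gaussian likelihood method of Daskalakis et al. (2018), and then estimate the angles between rows. The source adds a median filter and uses full gradient descent (GD). Its conference version (Bulusu et al., 2022) announces a different guarantee, with $\tilde O(p^{-2}+\epsilon^{-2}p^{-1})$ samples for $p>2/3$, which is not the statement reproved here. GD with robust gradient estimates was analyzed by Chen et al. (2017), Yin et al. (2018) and Prasad et al. (2018). More recently, Liu et al. (2026) gave a robust moment method for Gaussians truncated to a halfspace.

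The only earlier proof of the theorem that we know of is the source's. Our comparison is with the outline in its Section 4, as its appendix was not available to us. That proof bounds the error of the filtered gradient, propagates it through GD, bounds the error of the angles, and combines these estimates. Our proof needs none of these steps.

The contributions are as follows.

- *A deterministic proof (Section 4 and Appendix A):* We derive the theorem from two elementary propositions, for every sample size, step size and data set.
- *The role of the hypotheses (Section 4 and Appendix B):* We show that the theorem fails if the true parameters may leave the projection box, or if $\epsilon$ may tend to zero.
- *A guarantee with small error (Section 5 and Appendix C):* We give explicit conditions under which the same algorithm has error $O(\epsilon)$. The main proof does not use this result.

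In short, the proof is brief because the stated bounds do not measure what the algorithm learns from the data. Section 5 provides bounds that do.

## 2 THE NETWORK AND THE CONTAMINATION MODEL

Let $\mathbf W\in\mathbb R^{d\times k}$, and let $\mathbf b\in\mathbb R^d$ be non-negative. Write $\mathcal D(\mathbf W,\mathbf b)$ for the law of $\mathrm{ReLU}(\mathbf{Wz}+\mathbf b)$ with $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_k)$.

**Definition 2.1** (Contamination model; Huber, 1964). *The samples $\mathbf x_1,\dots,\mathbf x_n$ are independent with law $p\,\mathcal D(\mathbf W,\mathbf b)+(1-p)\mathcal G$, where $p\in(0,1]$ and $\mathcal G$ is arbitrary. Samples from the first component are called clean.*

The targets are $\mathbf{WW}^{\mathsf T}$ and $\mathbf b$. Let $\sigma_i=\|\mathbf W(i,:)\|>0$. For a parameter $r\ge1$, put

$$\mathbf v_i^*=\left(\frac1{\sigma_i^2},\frac{\mathbf b(i)}{\sigma_i^2}\right),\qquad D_r=[1/r,r]\times[-r,r].$$

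Throughout, we assume that

$$\mathbf v_i^*\in D_r\quad\text{for all } i\in[d]. \tag{1}$$

Any network with nonzero rows satisfies (1) once $r$ is large enough. The source takes $r$ to be a large constant and leaves (1) implicit. Appendix B shows that (1) cannot be omitted.

## 3 THE ESTIMATOR

This section restates the source's algorithm. Let $\mathbf s(y)=(-y^2/2,\,y)$. For $\mathbf v(1)>0$, let $P_{\mathbf v}$ have density $\exp(\langle\mathbf v,\mathbf s(y)\rangle-A(\mathbf v))$ on $(0,\infty)$, where $A(\mathbf v)$ normalizes the density.

Conditioned on being positive, coordinate $i$ of a clean sample has law $P_{\mathbf v_i^*}$. This is $\mathcal N(\mathbf b(i),\sigma_i^2)$ truncated to $(0,\infty)$. Differentiating under the integral gives

$$\nabla A(\mathbf v)=\mathbb E_{\mathbf v}\,\mathbf s(Y),\qquad \nabla^2A(\mathbf v)=\mathrm{Cov}_{\mathbf v}(\mathbf s(Y)). \tag{2}$$

The objective is the expected negative log-likelihood, which differs from $A$ by a linear function. It is therefore $\eta$-strongly convex and $L$-smooth on $D_r$ exactly when

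$$\eta\mathbf I\preceq\nabla^2A(\mathbf v)\preceq L\mathbf I\quad\text{for all }\mathbf v\in D_r. \tag{3}$$

The covariance in (2) is continuous in $\mathbf v$. It is positive definite because no nontrivial combination of $y$ and $y^2$ is constant. By compactness, (3) holds for some $\eta,L>0$ depending only on $r$. We fix any such pair, and the optimal pair is allowed.

**Algorithm 1** (Bulusu et al.). The inputs are the samples, a batch size $m$, a step size $\gamma>0$, a number of iterations $T\ge1$, and a point $\mathbf v_0$ with $\mathbf v_0(1)>0$. Steps 1–3 are run for each $i\in[d]$.

1. Split the positive values among $\mathbf x_1(i),\dots,\mathbf x_n(i)$ into consecutive batches of size $m$, discarding any remainder. Let $\hat{\mathbf s}_i$ be the componentwise median of the batch averages of $\mathbf s$, or $\mathbf 0$ if there is no batch.
2. With $\Pi$ the Euclidean projection onto $D_r$, compute
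$$\mathbf v_t=\Pi\big(\mathbf v_{t-1}-\gamma(\nabla A(\mathbf v_{t-1})-\hat{\mathbf s}_i)\big),\qquad t=1,\dots,T.$$
3. Set $\hat\sigma_i^2=1/\mathbf v_T(1)$ and $\hat{\mathbf b}(i)=\max\{0,\mathbf v_T(2)/\mathbf v_T(1)\}$.
4. For $i\ne j$, let $\hat F_{ij}$ be the fraction of samples with $\mathbf x(i)>\hat{\mathbf b}(i)$ and $\mathbf x(j)>\hat{\mathbf b}(j)$. Set $\hat\theta_{ij}=\pi-2\pi\hat F_{ij}$ and $\hat\theta_{ii}=0$. Output $\hat{\mathbf b}$ and the matrix $\hat{\mathbf\Sigma}(i,j)=\hat\sigma_i\hat\sigma_j\cos\hat\theta_{ij}$.

## 4 THE GUARANTEE FOR PARAMETER ESTIMATION

The theorem involves two further quantities. The first is

$$\Xi=V\left(1-\frac{L}{\eta+L}\right)^T+\frac{2\epsilon(L+\eta)}{L\eta},$$

where $V$ is the initial distance $\|\mathbf v_0-\mathbf v^*\|$. Only $V\ge0$ matters in this section.

The second is $\Psi_\epsilon$, the probability that the statistics of a clean sample lie within $\epsilon$ of their expectations. The source's main text describes it in words. We formalize it as

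$$\Psi_\epsilon=\min_{i\in[d],\ a\in\{1,2\}}\Pr\big(|s_a(Y_i)-\mathbb E s_a(Y_i)|\le\epsilon\big),\qquad Y_i\sim P_{\mathbf v_i^*}, \tag{4}$$

where $s_1,s_2$ are the components of $\mathbf s$. As explained after Theorem 4.3, the source's statement also follows without this formalization.

We reach the theorem through two propositions. The first uses only that the estimate and the truth lie in the same box.

**Proposition 4.1.** *For every data set, the output of Algorithm 1 satisfies*

$$\|\hat{\mathbf\Sigma}-\mathbf{WW}^{\mathsf T}\|_F\le2r^2\|\mathbf W\|_F^2,\qquad\|\hat{\mathbf b}-\mathbf b\|\le r^{5/2}\|\mathbf W\|_F.$$

The second compares these bounds with $\Xi$. A bounded density cannot put half of its mass on a very short interval, so $\epsilon$ cannot be small. The objective is nearly flat at a corner of $D_r$, so $\eta$ cannot be large.

**Proposition 4.2.** *If $\Psi_\epsilon\ge1/2$, then $\Xi\ge r^{5/2}$ for every pair $\eta,L>0$ satisfying (3).*

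Together they give the main theorem. Inequalities (5) and (6) below are the source's (14) and (15), with unchanged constants.

**Theorem 4.3.** *Assume (1), and let $\epsilon\in(0,1)$ satisfy $\Psi_\epsilon\ge1/(2p)$. For every $n$, every choice of the inputs $m,\gamma,T,\mathbf v_0$, and every realization of the samples, the output of Algorithm 1 satisfies*

$$\|\hat{\mathbf\Sigma}-\mathbf{WW}^{\mathsf T}\|_F\le\Big(\sqrt2\,\pi p\,(p\Psi_\epsilon-1/2)+\pi(2-p)(3+2\Xi)\Big)\|\mathbf W\|_F^2, \tag{5}$$

$$\|\hat{\mathbf b}-\mathbf b\|\le\Xi\,\|\mathbf W\|_F. \tag{6}$$

*In particular, for every $\delta\in(0,1)$, both bounds hold with probability at least $1-\delta$ when $n=\Omega(\frac1{\epsilon p^4}\log\frac d\delta)$.*

The complete proof is in Appendix A. It never uses the value of $\hat{\mathbf s}_i$, so it also covers the trimmed mean filter, any batching rule, and adaptively chosen outliers.

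The source also lists the side conditions $O(\epsilon^3)\le\Psi_\epsilon\le O(\sqrt\epsilon)$ and $\epsilon>O(p^{-1/3})$, with constants depending only on $r$. We do not need them. If they are assumed, however, the definition of $\Psi_\epsilon$ becomes irrelevant. Indeed, $1/2\le\Psi_\epsilon\le C_r\sqrt\epsilon$ gives $\epsilon\ge1/(4C_r^2)$. Hence $\Xi\ge2\epsilon/\eta\ge r^{5/2}$ whenever $\eta\le1/(2C_r^2r^{5/2})$, and decreasing $\eta$ preserves (3).

The source asks only that $\eta$ depend on $r$, so Proposition 4.1 alone proves its statement. Proposition 4.2 shows that no decrease of $\eta$ is necessary.

The lower bound on $\epsilon$ is essential to the theorem. Even without outliers, error $\epsilon$ requires order $\epsilon^{-2}$ samples (Wu et al., 2019, Theorem 2). Thus no proof can extend a sample size of order $\epsilon^{-1}$ to arbitrarily small $\epsilon$. Appendix B gives the details.

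## 5 A GUARANTEE WITH SMALL ERROR

Small errors can be obtained by using larger batches. Define $\Psi_{\epsilon,m}$ as in (4), with $s_a(Y_i)$ replaced by the average of $m$ independent copies.

The next result combines the standard median-of-means and inexact GD arguments (Chen et al., 2017; Prasad et al., 2018) with the angle argument of Wu et al. (2019). The threshold $p>2/3$ and the rate $\epsilon^{-2}$ that arise from it already appear in Bulusu et al. (2022).

**Theorem 5.1.** *Assume (1). Let $\mathbf v_0\in D_r$, $V=\max_i\|\mathbf v_0-\mathbf v_i^*\|$ and $\gamma=1/(\eta+L)$. Let $\epsilon,\zeta>0$, $\delta\in(0,1)$ and $\lambda=\log(3d^2/\delta)$, and suppose that*

$$\Big(\frac p{2-p}\Big)^m\Psi_{\epsilon,m}\ge\frac12+\zeta,\qquad n\ge\frac{18m\lambda}{\zeta^2}. \tag{7}$$

*Put*

$$\Delta=V\Big(1-\frac\eta{\eta+L}\Big)^T+\frac{\sqrt2\,\epsilon}\eta,\qquad \tau=2r^{5/2}\Delta.$$

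*Then, with probability at least $1-\delta$, we have $\|\hat{\mathbf b}-\mathbf b\|\le\tau\|\mathbf W\|_F$ and*

$$\|\hat{\mathbf\Sigma}-\mathbf{WW}^{\mathsf T}\|_F\le\Big(8\tau+2\pi(1-p)+2\pi\sqrt{\lambda/(2n)}\Big)\|\mathbf W\|_F^2.$$

For example, let $\epsilon\in(0,1)$ and $m=\lceil8L/\epsilon^2\rceil$, and suppose that $1-p\le1/(16m)$. By (2), (3) and Chebyshev's inequality, $\Psi_{\epsilon,m}\ge7/8$. Also, $(p/(2-p))^m\ge1-2m(1-p)\ge7/8$, so we may take $\zeta=1/4$.

Both relative errors are then $O(\epsilon)$, using $O(\epsilon^{-2}\lambda)$ samples and $O(\log(2/\epsilon))$ iterations. The constants depend only on $r$.

## 6 CONCLUSION

The main theorem of the source follows from the projection step, a density bound and a moment bound. Its conclusion holds for every data set, so its sample size condition is unnecessary. Theorem 5.1 gives conditions under which the algorithm is accurate. Its constants depend on $r$, and it would be useful to know whether a robust rescaling of the data can remove this dependence.

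## REFERENCES

S. Bulusu, G. Joseph, M. C. Gursoy and P. K. Varshney. Learning distributions generated by single-layer ReLU networks in the presence of arbitrary outliers. Manuscript version with sample size $\Omega(\frac1{\epsilon p^4}\log\frac d\delta)$ (the source).

S. Bulusu, G. Joseph, M. C. Gursoy and P. K. Varshney. Conference version of the same title. *NeurIPS*, 2022.

Y. Chen, L. Su and J. Xu. Distributed statistical machine learning in adversarial settings: Byzantine gradient descent. *Proc. ACM Meas. Anal. Comput. Syst.*, 2017.

C. Daskalakis, T. Gouleakis, C. Tzamos and M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. *FOCS*, 2018.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.

H. Liu, D. N. Sridharan, D. Steurer and M. Wiedmer. Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity. arXiv:2606.27298, 2026.

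A. Prasad, A. S. Suggala, S. Balakrishnan and P. Ravikumar. Robust estimation via robust gradient estimation. arXiv:1802.06485, 2018.

D. P. Williamson and D. B. Shmoys. *The Design of Approximation Algorithms*. Cambridge University Press, 2011.

S. Wu, A. G. Dimakis and S. Sanghavi. Learning distributions generated by one-layer ReLU networks. *NeurIPS*, 2019. arXiv:1909.01812.

D. Yin, Y. Chen, K. Ramchandran and P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. *ICML*, 2018.

## A PROOF OF THE MAIN THEOREM

### A.1 Proof of Proposition 4.1

Both $\mathbf v_T$ and $\mathbf v_i^*$ lie in $D_r$. Hence $\hat\sigma_i^2,\sigma_i^2\in[1/r,r]$ and $\hat{\mathbf b}(i),\mathbf b(i)\in[0,r^2]$. In particular, $\|\mathbf W\|_F^2=\sum_i\sigma_i^2\ge d/r$, and every entry of $\hat{\mathbf\Sigma}$ and of $\mathbf{WW}^{\mathsf T}$ has absolute value at most $r$. Therefore

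$$\|\hat{\mathbf\Sigma}-\mathbf{WW}^{\mathsf T}\|_F\le2rd\le2r^2\|\mathbf W\|_F^2,\qquad\|\hat{\mathbf b}-\mathbf b\|\le r^2\sqrt d\le r^{5/2}\|\mathbf W\|_F.\qquad\blacksquare$$

### A.2 Proof of Proposition 4.2

Since $\mathbf b(i)\ge0$, truncation to $(0,\infty)$ at most doubles the density of $\mathcal N(\mathbf b(i),\sigma_i^2)$. The density of $Y_i$ is therefore at most $\sqrt{2/\pi}/\sigma_i\le\frac45\sqrt r$, and

$$\Psi_\epsilon\le\Pr(|Y_i-\mathbb EY_i|\le\epsilon)\le\tfrac85\sqrt r\,\epsilon. \tag{8}$$

Thus $\Psi_\epsilon\ge1/2$ implies $\epsilon\ge5/(16\sqrt r)$.

Now let $M_j$ be the $j$-th moment of $P_{\mathbf v}$ at the corner $\mathbf v=(r,-r)$. The density there is proportional to $e^{-ry-ry^2/2}$, so integration by parts gives

$$jM_{j-1}=r(M_j+M_{j+1}),\qquad j\ge1.$$

The cases $j=2,4$ give $M_1\ge rM_2/2$ and $M_3\ge rM_4/4$. Substituting these into the cases $j=1,3$ gives

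$$M_2\le\frac2{r(r+2)},\qquad M_4\le\frac{12M_2}{r(r+4)}.$$

By (2), (3) and the inequality $(r+2)(r+4)\ge10r$,

$$\eta\le\mathrm{Var}_{\mathbf v}(Y^2/2)\le\frac{M_4}4\le\frac6{r^2(r+2)(r+4)}\le\frac3{5r^3}.$$

Hence $\Xi\ge2\epsilon/\eta\ge\frac{25}{24}r^{5/2}\ge r^{5/2}$. $\blacksquare$

### A.3 Proof of Theorem 4.3

Since $\Psi_\epsilon\ge1/(2p)\ge1/2$, Proposition 4.2 gives $\Xi\ge r^{5/2}$. The first summand of the coefficient in (5) is non-negative, so that coefficient is at least $2\pi\Xi\ge2r^2$. Both (5) and (6) now follow from Proposition 4.1. $\blacksquare$

## B THE HYPOTHESES OF THE MAIN THEOREM

*Condition (1) cannot be omitted.* Fix $r$, $\epsilon$ and $\kappa>0$. Take $d=k=p=1$, $\mathbf W=\sigma$ and $\mathbf b=\kappa/\sigma$, and let $\sigma\to0$. For standard normal $g$,

$$(\mathbf b+\sigma g)^2/2=\mathbf b^2/2+\kappa g+\sigma^2g^2/2.$$

The truncation removes only the event $g\le-\kappa/\sigma^2$, so $\Psi_\epsilon\to\Pr(|g|\le\epsilon/\kappa)$. By the choice of $\kappa$, this limit can be any value in $(1/2,1)$.

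For each $\sigma$, choose $T$ so that the first term of $\Xi$ is at most $1$. The right side of (6) then tends to zero. The left side tends to infinity, because $\hat{\mathbf b}\le r^2$.

*The lower bound on $\epsilon$ cannot be omitted.* We use the standard two-point argument. Let $K=1+2/\eta+2/L$, and let $\epsilon$ be small enough that $h=3K\epsilon\le1$. Take $d=k=p=1$, $\mathbf W=1$ and $\mathbf b\in\{0,h\}$. Both models satisfy (1), and both have $\Xi\le K\epsilon$ for large $T$.

An estimator satisfying (6) with probability $3/4$ distinguishes the two models. The two laws of the sample must then have total variation distance at least $1/2$. Before ReLU is applied, their Kullback–Leibler divergence is $nh^2/2$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds the distance by $h\sqrt n/2$, and applying ReLU cannot increase it. Thus $n\ge1/(9K^2\epsilon^2)$.

*The side estimates on $\Psi_\epsilon$ hold automatically.* For $\epsilon\in(0,1)$, inequality (8) gives $\Psi_\epsilon\le\frac85\sqrt{r\epsilon}$. For the lower estimate, compactness gives $R=R(r)$ with $\mathbb EY_i^2\le R^2$. The two events in (4) contain intervals of length $\epsilon/(R+1)$ starting at $(\mathbb EY_i^2)^{1/2}$ and $\mathbb EY_i$, respectively. The density of $P_{\mathbf v}$ is bounded below on $(0,R+1]$ by a positive constant, uniformly over $D_r$. Hence $\Psi_\epsilon\ge c_r\epsilon\ge c_r\epsilon^3$ for some $c_r>0$.

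## C PROOF OF THEOREM 5.1

We use the inequality of Hoeffding (1963): an average of $N$ independent $[0,1]$-valued variables exceeds its mean by $u>0$ or more with probability at most $e^{-2Nu^2}$. The same bound holds for the lower tail.

*The median.* Condition (7) forces $p>2/3$ and $\zeta\le1/2$, so $n\ge72m\lambda$. Fix $i$. Each sample is positive in coordinate $i$ with probability at least $p/2>1/3$. Except with probability $e^{-n/72}\le e^{-\lambda}$, there are at least $n/4$ positive entries, and hence at least $n/(8m)$ batches.

Condition on the positions of the positive entries. These entries are independent, and each is clean with probability at least

$$\frac{p/2}{p/2+1-p}=\frac p{2-p}.$$

By (7), a given component of a batch average is within $\epsilon$ of the corresponding component of $\nabla A(\mathbf v_i^*)$ with probability at least $1/2+\zeta$. The median has the same property if more than half of the batches do. This fails with probability at most $e^{-n\zeta^2/(4m)}\le e^{-\lambda}$. So, except with probability $3de^{-\lambda}$,

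$$\|\hat{\mathbf s}_i-\nabla A(\mathbf v_i^*)\|\le\sqrt2\,\epsilon\quad\text{for all }i. \tag{9}$$

*The iteration.* Assume (9), and let $\mathbf e_t=\mathbf v_t-\mathbf v_i^*$. We have $\nabla A(\mathbf v_t)-\nabla A(\mathbf v_i^*)=\mathbf H_t\mathbf e_t$, where $\mathbf H_t$ is the average Hessian along a segment in $D_r$. By (3), $\|\mathbf I-\gamma\mathbf H_t\|\le1-\gamma\eta$. The projection is nonexpansive and fixes $\mathbf v_i^*$, so

$$\|\mathbf e_{t+1}\|\le(1-\gamma\eta)\|\mathbf e_t\|+\sqrt2\,\gamma\epsilon.$$

Summing the geometric series gives $\|\mathbf e_T\|\le\Delta$. By (1), $1\le\sqrt r\,\sigma_i$ and $\mathbf b(i)\le r^{3/2}\sigma_i$. Since $\mathbf v_T(1)\ge1/r$, it follows that

$$|\hat\sigma_i^2-\sigma_i^2|=\frac{|\mathbf e_T(1)|}{\mathbf v_T(1)}\sigma_i^2\le\tau\sigma_i^2,\qquad|\hat{\mathbf b}(i)-\mathbf b(i)|\le\frac{|\mathbf e_T(2)-\mathbf b(i)\mathbf e_T(1)|}{\mathbf v_T(1)}\le\tau\sigma_i. \tag{10}$$

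Squaring and summing the second inequality proves the bias bound.

*The angles.* Fix $i<j$, and let $\theta_{ij}$ be the angle between rows $i$ and $j$. For a clean sample, put $g_i=\langle\mathbf W(i,:),\mathbf z\rangle/\sigma_i$. Rotation invariance gives

$$\Pr(g_i>0,\ g_j>0)=\frac{\pi-\theta_{ij}}{2\pi}$$

(Williamson & Shmoys, 2011, Lemma 6.7).

Because $\hat{\mathbf b}(i)\ge0$, a clean sample has $\mathbf x(i)>\hat{\mathbf b}(i)$ exactly when $g_i>(\hat{\mathbf b}(i)-\mathbf b(i))/\sigma_i$. Under (10), $\hat F_{ij}$ therefore lies between the empirical frequencies of the events

$$\{\text{clean and }\min(g_i,g_j)>\tau\}\quad\text{and}\quad\{\text{outlier, or clean and }\min(g_i,g_j)>-\tau\}.$$

Neither event depends on $\hat{\mathbf b}$. The standard normal density is less than $1/2$, so both events have probability within $\tau+1-p$ of $(\pi-\theta_{ij})/(2\pi)$. Apply Hoeffding's inequality, without conditioning, to the lower tail of the first frequency and the upper tail of the second. Outside an event of probability at most $2e^{-\lambda}$, (10) then implies

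$$|\hat\theta_{ij}-\theta_{ij}|\le2\pi\Big(\tau+1-p+\sqrt{\lambda/(2n)}\Big). \tag{11}$$

*Combining the bounds.* The total failure probability is at most $(3d+d(d-1))e^{-\lambda}\le\delta$. By (10), the ratio $\hat\sigma_i\hat\sigma_j/(\sigma_i\sigma_j)$ is the geometric mean of two positive numbers in $[1-\tau,1+\tau]$, so it lies in that interval too. Hence, for all $i,j$, with $\theta_{ii}=0$,

$$|\hat{\mathbf\Sigma}(i,j)-\sigma_i\sigma_j\cos\theta_{ij}|\le\big(\tau+|\hat\theta_{ij}-\theta_{ij}|\big)\sigma_i\sigma_j.$$

Insert (11) and use $1+2\pi\le8$. Squaring and summing, with $\sum_{i,j}\sigma_i^2\sigma_j^2=\|\mathbf W\|_F^4$, completes the proof. $\blacksquare$
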